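# When Does Decentralized SGD Have a Density? An Entropy Budget Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size, Decentralized SGD (DSGD) has a stationary distribution whose variance, to first order, ignores the communication graph. We ask whether this distribution has a density when clients draw minibatches from finite datasets, and find that the graph decides the answer. For quadratic objectives, we compute the dimension of the joint law of any set of clients. It is the value of a linear program in which each client spends its own sampling entropy on the modes of the network that it can excite. This value can be strictly smaller than the usual Lyapunov dimension. For general strongly convex objectives on $\mathbb R^d$, small step sizes and almost all edge weights, the models of $s\ge2$ clients acquire a joint density when the total entropy per round crosses $d\log(1/(\lambda_1\cdots\lambda_s))$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the gossip matrix. Our upper bounds hold for all datasets. Our lower bounds hold for almost all datasets of at least polynomial size, and lose an arbitrarily small fraction of the entropy.

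## 1 INTRODUCTION

In DSGD, each of $m$ clients takes a stochastic gradient step and then averages its model with those of its neighbors. Versini, Mangold and Dieuleveut (2026) study this algorithm as a Markov chain, following the single-client analysis of Dieuleveut et al. (2020). They prove convergence in Wasserstein distance to a stationary distribution $\pi_\gamma$, and expand its mean and variance in the step size $\gamma$. At first order, the graph is absent from both the variance and the noise-induced bias.

Two moments do not tell us whether $\pi_\gamma$ fills the space or lives on a thin subset of it. On finite datasets, each round injects a finite amount of entropy, while the update contracts volumes. For SGD, the log-volume lost per round is $\mathcal O(\gamma d)$. For DSGD with gossip matrix $W$, it is at least $d\log(1/\det W)$, however small $\gamma$ is. This suggests the following question.

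> *Which sets of clients have a joint density at stationarity, and what is the dimension of their law when they do not?*

The standard guess is the Lyapunov dimension, which compares total entropy with contraction rates. This guess can fail on a network, because each client injects entropy only at its own node. Our contributions are as follows.

- In Section 3, we bound the dimension for all datasets. Any $s$ clients have a singular joint law when the entropy per round is below $d\log(1/(\lambda_1\cdots\lambda_s))$.
- In Section 4, we treat quadratic objectives, for every positive definite gossip matrix, all local Hessians and every set of clients. The Lyapunov dimension is replaced by a linear program with one budget constraint per client.
- In Section 5, we treat general objectives. On every connected graph and for almost all weights, the threshold of Section 3 is sharp for all sets of at least two clients. A single client needs entropy only $\mathcal O(\gamma d)$.
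- We deduce that, below the threshold, one snapshot of these clients carries nearly all the information in the past minibatch choices of the whole network.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_k$ for the canonical vectors of $\mathbb R^m$, and $\mathrm{Leb}$ for Lebesgue measure. For a probability measure $\pi$, $\underline{\dim}\,\pi$ is the infimum of the Hausdorff dimensions of sets of positive mass, and $\overline{\dim}\,\pi$ is the upper box dimension of its support. Thus $\underline{\dim}\,\pi\le\overline{\dim}\,\pi$. A measure on $\mathbb R^D$ with $\overline{\dim}\,\pi<D$ is singular.

## 2 PROBLEM SETTING

**Decentralized Learning with Minibatches.** Client $k$ holds $n_k$ sample losses on $\mathbb R^d$, which we write as
$$\theta\mapsto \ell_{k,i}(\theta)-\langle b_{k,i},\theta\rangle,\qquad \nabla\ell_{k,i}(0)=0 .$$
Every differentiable loss has this form. We fix the functions $\ell_{k,i}$ arbitrarily, and "almost every dataset" refers to Lebesgue measure on $b=(b_{k,i})$. We let $\mathcal B_\zeta=\{b:\max_{k,i}\|b_{k,i}\|\le\zeta\}$.

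In each round, client $k$ draws a uniform subset $\omega^k$ of $B_k$ indices, with $1\le B_k<n_k$, independently of the past and of the other clients. The entropies per round are
$$h_k=\log\binom{n_k}{B_k},\qquad h=(h_1,\dots,h_m),\qquad H=\sum_k h_k .$$
For $\Theta=(\theta_1,\dots,\theta_m)$, let $F_\omega(\Theta)=\sum_kB_k^{-1}\sum_{i\in\omega^k}\ell_{k,i}(\theta_k)$. Let $\bar b_\omega\in\mathbb R^{md}$ have blocks $B_k^{-1}\sum_{i\in\omega^k}b_{k,i}$. With $\mathbf W=W\otimes \mathrm{Id}$, one round applies the map
$$\Phi_\omega(\Theta)=\mathbf W\big(\Theta-\gamma\nabla F_\omega(\Theta)+\gamma\bar b_\omega\big).\tag{DSGD}$$

**Assumptions.** We always take $0<\gamma\le1/(2L)$.

**A1.** Each $\ell_{k,i}$ is twice differentiable, $\mu\,\mathrm{Id}\preceq\nabla^2\ell_{k,i}\preceq L\,\mathrm{Id}$ with $\mu>0$, and $\nabla^2\ell_{k,i}$ is $K_3$-Lipschitz.

**A2.** $W$ is symmetric and stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>0$.

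For instance, A2 holds for $W=\mathrm{Id}-\mathcal L$, where $\mathcal L$ is the Laplacian of a connected graph with small positive weights.

**Stationary Distribution.** Each $\Phi_\omega$ is a $(1-\gamma\mu)$-contraction. For $b\in\mathcal B_\zeta$, it maps the centered ball $\mathcal K$ of radius $R=\sqrt m\,\zeta/\mu$ into itself. We number rounds backwards, so that $\omega_0$ is the most recent, and set
$$X_t=\lim_{u\to\infty}\Phi_{\omega_t}\circ\dots\circ\Phi_{\omega_u}(0).$$
Then $X_t=\Phi_{\omega_t}(X_{t+1})$, and $X_0$ follows the unique stationary distribution $\pi_\gamma$. For a set $S$ of $s\ge1$ clients, $\Pi_S:\mathbb R^{md}\to\mathbb R^{sd}$ extracts their models, and $\pi_S$ is the law of $\Pi_SX_0$.

Finally, let $\chi_j=\log(1/\lambda_j)$. Let $\Psi$ be the convex piecewise linear function on $[0,md]$ with $\Psi(0)=0$ and slope $\chi_j$ on $[(j-1)d,jd]$. In particular,
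$$\Psi(sd)=d\log\frac1{\lambda_1\cdots\lambda_s}.$$

## 3 SINGULARITY FOR ALL DATASETS

A gossip step shrinks $x$-dimensional volumes by a factor of at least $e^{\Psi(x)}$. This gives a first bound.

**Proposition 3.1.** *Assume A1–A2. For every $b$ and every $S$,*
$$\overline{\dim}\,\pi_S\le\max\{x\le sd:\Psi(x)\le H\}.$$
*In particular, $\pi_S$ is singular if $H<\Psi(sd)$. Moreover, the mutual information between the snapshot and the past satisfies*
$$\liminf_{T\to\infty}\frac1T\,\mathrm I(\omega_0,\dots,\omega_{T-1};\Pi_SX_0)\ \ge\ \Psi(\underline{\dim}\,\pi_S).\tag{1}$$

The dimension bound is an instance of a classical covering argument (Douady and Oesterlé, 1980; Feng and Simon, Part I). We give the proof in Appendix A, since (1) uses the same covering.

For $m\ge2$, the proposition gives $\overline{\dim}\,\pi_\gamma\le d+H/\log(1/\lambda_2)$, uniformly in $\gamma$. On an expander with $B_k=1$ and $n_k=n$, the $md$ coordinates of the network therefore lie on a set of dimension $d+\mathcal O(m\log n)$.

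## 4 QUADRATIC FUNCTIONS

**A3.** For each $k$, there is a symmetric matrix $A_k$ such that $\ell_{k,i}(\theta)=\frac12\theta^\top A_k\theta$ for all $i$.

Let $\mathbf A=\mathrm{diag}(A_1,\dots,A_m)$ and $M=\mathbf W(\mathrm{Id}-\gamma\mathbf A)$. This matrix is similar to $\mathbf W^{1/2}(\mathrm{Id}-\gamma\mathbf A)\mathbf W^{1/2}$. It is thus diagonalizable, with eigenvalues $\nu\in[\lambda_m/2,1-\gamma\mu]$ and spectral projectors $P_\nu$. Define
$$E_{k,\nu}=\Pi_SP_\nu\mathbf W(e_k\otimes\mathbb R^d).$$
This is the part of mode $\nu$ that client $k$ can excite, as seen from $S$.

An *allocation* $\mathcal I$ is a linearly independent family of vectors in $\mathbb R^{sd}$, each labeled by a pair $(k,\nu)$ such that it lies in $E_{k,\nu}$. A vector with label $(k,\nu)$ costs $\log(1/\nu)$ to client $k$. Let $c_k(\mathcal I)$ be the total cost to client $k$, and define
$$\mathcal D_S(h)=\max\big\{\mathbb E|\mathcal I| \;:\; \mathcal I\text{ a random allocation with }\ \mathbb E\,c_k(\mathcal I)\le h_k\text{ for all }k\big\}.\tag{2}$$
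The pair $(|\mathcal I|,c(\mathcal I))$ takes finitely many values, so (2) is a finite linear program. Mixing with the empty allocation shows that $\mathcal D_S((1-\varepsilon)h)\ge(1-\varepsilon)\mathcal D_S(h)$.

**Theorem 4.1 (Budget formula).** *Assume A1–A3.*

*(a) For every $b$ and every $S$, $\overline{\dim}\,\pi_S\le\mathcal D_S(h)$.*

*(b) For $\varepsilon\in(0,1)$, there is $C=C(W,\varepsilon)$ with the following property. If $n_k/B_k\ge(d/(\gamma\mu))^{C}$ for all $k$, then for almost every $b$ and every $S$,*
$$\underline{\dim}\,\pi_S\ \ge\ \mathcal D_S((1-\varepsilon)h).$$
*If, in addition, some random allocation has $|\mathcal I|=sd$ and $\mathbb E\,c_k(\mathcal I)<(1-\varepsilon)h_k$ for all $k$, then $\pi_S$ has a density for almost every $b$.*

We prove this theorem in Appendix C. Up to the factor $1-\varepsilon$, a density exists exactly when the clients can share the cost of a basis. The Lyapunov dimension of $\pi_\gamma$ is what (2) would give if the $m$ budgets were pooled. On symmetric networks, pooling does not change the threshold.

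**Corollary 4.2.** *In the setting of Theorem 4.1(b), suppose that $W$ is invariant under a transitive group of permutations, that all $A_k$ equal $A$, and that all $h_k$ are equal. Set*
$$h_c=\frac dm\log\frac1{\det W}+\log\frac1{\det(\mathrm{Id}-\gamma A)} .$$
*If $h_1<h_c$, then $\pi_\gamma$ is singular. If $(1-\varepsilon)h_1>h_c$, then it has a density for almost every $b$.*

*Proof.* Take $S$ to be the whole network. As $\mathbf W$ is invertible, the spaces $E_{k,\nu}$, $k\le m$, span the $\nu$-eigenspace of $M$. Allocations of size $md$ therefore exist, and each has total cost $\log(1/\det M)=mh_c$. Applying a uniformly random symmetry splits this cost equally. ∎

*The ring.* With $m\ge3$ odd and weights $(\frac14,\frac12,\frac14)$, we have $\det W=\prod_{j<m}\cos^2(\pi j/m)=4^{1-m}$. For single-sample updates and small $\gamma$, the critical dataset size is thus about $4^{d(1-1/m)}$ per client, on the logarithmic scale.

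*Failure of the Lyapunov formula.* Take $A_k=\mu\,\mathrm{Id}$, equal entropies, and
$$W=\frac1{96}\begin{pmatrix}43&37&16\\37&43&16\\16&16&64\end{pmatrix}.$$
The eigenvectors $(1,1,1)$, $(1,1,-2)$ and $(1,-1,0)$ have eigenvalues $1$, $\frac12$ and $\frac1{16}$. Neglecting $\mathcal O(\gamma\mu d)$ terms, the three modes cost $0$, $d\log2$ and $4d\log2$ in total.

Pooling predicts a density once $h_1>\frac53d\log2$. However, client 3 cannot excite the last mode, so clients 1 and 2 must pay for it alone. The true threshold is $h_1=2d\log2$.

*Position of the observed clients.* In the same example, the pair $\{1,3\}$ can distinguish the first two modes, and its threshold is $\frac13d\log2$. The pair $\{1,2\}$ cannot, and its threshold is $2d\log2$.

## 5 GENERAL FUNCTIONS

For general losses, the Jacobians are random, depend on the data and do not commute. They remain within $\gamma L$ of $\mathbf W$. We show that this is enough when the eigenvectors of $W$ have none of the coincidences seen in the last example.

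**A4 (General position).** The eigenvalues of $W$ are simple, and the corresponding eigenvectors $\varphi_1,\dots,\varphi_m$ have no zero entry. For every $S$, the matrix $(\varphi_j(k))_{k\in S,\,j\le s}$ is invertible.

This assumption does not restrict the graph.

**Proposition 5.1.** *On any connected graph, $W=\mathrm{Id}-\mathcal L$ satisfies A4 for almost all positive edge weights.*

We can now state the counterpart of Proposition 3.1.

**Theorem 5.2.** *Assume A1, A2 and A4, and fix $\varepsilon\in(0,1)$ and $\zeta>0$. There are $\gamma_0,C>0$, depending only on $(W,\mu,L,K_3,\zeta,\varepsilon)$, with the following property. Let $\gamma\le\gamma_0$ and $n_k/B_k\ge(\gamma\mu)^{-12/\varepsilon}$ for all $k$. Then for almost every $b\in\mathcal B_\zeta$, every $S$ and every $x\in(0,sd]$,*
$$\Psi(x)+C\gamma x<(1-\varepsilon)H\quad\Longrightarrow\quad\underline{\dim}\,\pi_S\ge x .$$
*If the inequality on the left holds at $x=sd$, then $\pi_S$ has a density.*

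The proof is in Appendix D. The constants do not depend on $d$, $n_k$ or $B_k$, which yields a sharp transition.

**Corollary 5.3.** *Assume A1, A2 and A4, and fix $\varepsilon\in(0,1)$ and $\zeta>0$. There are $\gamma_0,C$, with the same dependencies, such that the following holds for $\gamma\le\gamma_0$, $n_k/B_k\ge(\gamma\mu)^{-C}$ and almost every $b\in\mathcal B_\zeta$.*

*(a) If $H>C\gamma d$, each client's model has a density.*

*(b) For $s\ge2$, any $s$ clients have a singular joint law if $H<\Psi(sd)$, and a joint density if $H>(1+\varepsilon)\Psi(sd)$.*

*(c) If $H\le\Psi(sd)$, any set $S$ of $s$ clients satisfies*
$$\liminf_{T\to\infty}\frac1T\,\mathrm I(\omega_0,\dots,\omega_{T-1};\Pi_SX_0)\ge(1-\varepsilon)H-C\gamma d .$$

*Proof.* Apply Theorem 5.2 with $\varepsilon/4$. Part (a) follows from $\Psi(d)=0$. For (b), singularity is Proposition 3.1. For the density, note that $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$, and that $C\gamma sd\le\frac\varepsilon2d\chi_2\le\frac\varepsilon2\Psi(sd)$ for small $\gamma$. For (c), the solution $x\le sd$ of $\Psi(x)+C\gamma x=(1-\varepsilon/4)H$ is at most $\underline{\dim}\,\pi_S$, and we conclude with (1). ∎

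*Role of the communication matrix.* The threshold for one client vanishes with the step size. For two clients it is $d\log(1/\lambda_2)$, which is set by the spectral gap. Each further client brings in one more eigenvalue, up to $d\log(1/\det W)$ for the whole network.

*Memory of a snapshot.* The last $T$ rounds have entropy $TH$. When $\gamma d\ll H\le d\log(1/\lambda_2)$, the current models of any two clients retain nearly all of it, including the choices made by distant clients. This statement concerns known losses and exact arithmetic, and it does not provide an efficient decoder.

## 6 CONCLUSION

The graph disappears from the first-order variance of DSGD, but it determines the dimension of the stationary distribution at leading order. For quadratic objectives, this dimension is given by a program in which clients pay separately for the modes they excite. For general objectives and almost all weights, the density threshold for $s$ clients depends only on the $s$ largest eigenvalues of $W$.

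Our lower bounds need datasets of polynomial size and lose an $\varepsilon$ fraction of the entropy. For non-quadratic losses and matrices that violate A4, such as the uniformly weighted ring, we prove only the upper bound of Proposition 3.1.

## References

- Camuto, Deligiannidis, Erdogdu, Gürbüzbalaban, Şimşekli and Zhu (2021). Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*.
- Dieuleveut, Durmus and Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*
- Douady and Oesterlé (1980). Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*.
- El Mrini, Cyffers and Bellet (2024). Privacy attacks in decentralized learning. arXiv:2402.10001.
- Falconer (1988). The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.*
- Feng and Simon. Dimension estimates for $C^1$ iterated function systems and repellers, Parts I and II. *Ergodic Theory Dynam. Systems*. Part II: arXiv:2106.14393.
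- Galicer, Saglietti, Shmerkin and Yavicoli (2016). $L^q$ dimensions and projections of random measures. *Nonlinearity*.
- Jordan, Pollicott and Simon (2007). Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.*
- Li, Lei and Wu (2026). Beyond Gaussian calibration: local inference in decentralized SGD. arXiv:2611.28370.
- Li, Pan, Tong and Xu (2026). Dimensions of surface repellers and attractors of non-linear planar IFSs. arXiv:2608.30744.
- Li, Pan and Zhang (2026). Dimension of affine iterated function systems on $\mathbb R^d$. arXiv:2610.15485.
- Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.
- Nair, Evans and Caines (2004). Stabilising decentralised linear systems under data rate constraints. *IEEE CDC*.
- Peres and Solomyak (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.*
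- Rapaport (2023). Dimension of diagonal self-affine sets and measures via non-conformal partitions. arXiv:2309.03985.
- Shirokoff and Zaleski (2024). Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
- Tsujii (2001). Fat solenoidal attractors. *Nonlinearity*.
- Versini, Mangold and Dieuleveut (2026). Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.

---

# Supplementary Materials

After a discussion of related work, the appendices are organized as follows.

- Appendix A proves Proposition 3.1.
- Appendix B contains the conditioning argument behind both lower bounds.
- Appendices C and D prove Theorems 4.1 and 5.2.
- Appendix E contains two matrix lemmas and the proof of Proposition 5.1.

## Additional Related Work

**Stationary Laws of SGD and DSGD.** Camuto et al. (2021) view SGD as an iterated function system and bound the dimension of its stationary law from above. Shirokoff and Zaleski (2024) study invariant measures for separable objectives. Li, Lei and Wu (2026) find non-Gaussian weak limits for one client on growing networks. El Mrini et al. (2024) reconstruct data from several rounds of messages, whereas Corollary 5.3 concerns minibatch indices and one snapshot. We know of no earlier dimension formula or density threshold for DSGD.

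**Iterated Function Systems.** Falconer (1988) and Jordan et al. (2007) compute dimensions for almost all translations of affine maps, under norm bounds of $1/3$ and $1/2$ respectively. Feng and Simon (Part II) treat conformal and dominated triangular nonlinear maps under a similar bound. DSGD is outside this setting: its maps have norm close to $1$, and its $e^H$ translations are tied together by only $\sum_kn_k$ vectors.

Rapaport (2023) obtains the Lyapunov dimension for homogeneous diagonal systems with distinct exponents and exponential separation in every coordinate. When a quadratic instance meets these hypotheses, his theorem gives the dimension of $\pi_\gamma$ without our factor $1-\varepsilon$. The hypotheses exclude repeated eigenvalues and modes that some client cannot excite. Theorem 4.1 covers both, as well as marginals and densities. For recent progress on other classes of systems, see Li, Pan and Zhang (2026) and Li, Pan, Tong and Xu (2026).

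**Origin of the Techniques.** Averaging over a parameter is the transversality method (Falconer, 1988; Peres and Solomyak, 1996). Paying entropy for non-transversal pairs appears in Tsujii (2001), and disintegrating a measure to restore separation appears in Galicer et al. (2016). Lemma B.1 combines these ideas with a Gilbert–Varshamov coloring. Lemma E.2 is a Lyapunov–Perron estimate. Program (2) resembles the rate allocation conditions of decentralized control (Nair et al., 2004).

## A UPPER BOUND

**Lemma A.1.** *Let $j\ge2$ and $\Gamma_j=jd\chi_j-\Psi(jd)$. Uniformly in the minibatches, $\Phi_{\omega_0}\circ\dots\circ\Phi_{\omega_{T-1}}(\mathcal K)$ is covered by $e^{T\Gamma_j+o(T)}$ sets of diameter at most $\lambda_j^T$.*

*Proof.* Fix $w\ge1$ and set $\varrho=\lambda_j^w$. The Jacobian $J$ of a composition of $w$ maps is a product of $w$ matrices $\mathbf WD$ with $\|D\|\le1$. Its exterior powers thus satisfy $\|\wedge^lJ\|\le e^{-w\Psi(l)}$. The image of the unit ball under $J$ is therefore covered by
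$$C\max_{0\le l\le md}\varrho^{-l}\|\wedge^lJ\|\le Ce^{w\Gamma_j}$$
balls of radius $\varrho/4$, where $C$ depends only on $md$.

The Jacobians are uniformly continuous on $\mathcal K$. Hence there is $r_w\in(0,1)$ such that a subset of $\mathcal K$ of diameter at most $r\le r_w$ is mapped within distance $\varrho r/4$ of its linearized image. Its image is then covered by $Ce^{w\Gamma_j}$ subsets of $\mathcal K$ of diameter at most $\varrho r$.

Iterating from a finite cover of $\mathcal K$ gives the bound $C_w(Ce^{w\Gamma_j})^{T/w}$, where $C_w$ also accounts for the fewer than $w$ remaining maps. The claim follows since $w$ is arbitrary. ∎

*Proof of Proposition 3.1.* If $H\ge\Psi(sd)$, the dimension bound is trivial. Otherwise, let $x\in(d,sd)$ solve $\Psi(x)=H$, and put $j=\lceil x/d\rceil$. Then $\Psi(x)=x\chi_j-\Gamma_j$. There are $e^{TH}$ histories of length $T$. By Lemma A.1, the support is covered by $e^{Tx\chi_j+o(T)}$ sets of diameter at most $e^{-T\chi_j}$. Thus $\overline{\dim}\,\pi_S\le x$.

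For (1), let now $x=\underline{\dim}\,\pi_S$. We may assume $x>d$, and put $j=\lceil x/d\rceil$. Let $Z_T$ be the cell containing $\Pi_SX_0$ in a grid of side $\lambda_j^T$. The lower local dimension of $\pi_S$ is at least $x$ almost everywhere. By Fatou's lemma, the entropy of $Z_T$ is thus at least $Tx\chi_j-o(T)$. By Lemma A.1, its entropy given $\omega_0,\dots,\omega_{T-1}$ is at most $T\Gamma_j+o(T)$. Subtracting and using the data processing inequality gives (1). ∎

## B SEPARATING THE MINIBATCH SEQUENCES

We will separate two trajectories by varying the $b_{k,i}$ of samples that one uses and the other does not. This can fail when samples recur at nearby times. The next lemma, stated for one client, removes the difficulty by revealing a small part of the history.

**Lemma B.1.** *Let $(\omega_t)$ be independent uniform $B$-subsets of $\{1,\dots,n\}$. Fix $\varepsilon\in(0,1)$ and integers $N\ge1$, $w=\lceil8N/\varepsilon\rceil$ and $q\ge w$. Assume $n/B\ge q^{6/\varepsilon}$. There is a random variable $Y$ with the following properties.*

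*Let $\omega,\omega'$ be conditionally independent copies of the sequence given $Y$. Let $T\in w\mathbb N$ be the start of the first block $[T,T+w)$ on which they differ. Then, almost surely:*

*(i) $\mathbb P(T\ge t\mid Y)\le C(Y)\binom nB^{-(1-\varepsilon)t}$ for all $t$, with $C(Y)<\infty$.*

*(ii) There are distinct times $t_1,\dots,t_N\in[T,T+w)$ and distinct samples $i_1,\dots,i_N$ such that, during $[T,T+q]$, sample $i_j$ occurs in $\omega$ exactly at time $t_j$ and never occurs in $\omega'$.*

*Proof.* Extend the sequence independently to negative times. Split the samples into $Q=Bq^3$ groups of size $p$ or $p+1$, where $p=\lfloor n/Q\rfloor\ge1$. Call a draw at time $t$ *isolated* if no other draw at a time in $[t-q,t+q]$ belongs to its group. A given draw fails to be isolated with probability at most
$$(2q+1)B\cdot\frac2Q\le\frac6{q^2}\le\frac\varepsilon8 .$$
Let $Y_1$ record the groups of all draws and the values of the non-isolated draws. Isolation depends only on the groups. Given $Y_1$, the isolated draws are therefore independent and uniform in their groups.

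In each block of $w$ times, consider all ways of filling in the isolated draws. Join two fillings if they differ at fewer than $N$ times. Each closed neighborhood has at most $2^w(2p)^{NB}$ elements, so greedy coloring uses at most this many colors. Use a fixed coloring rule that depends only on the pattern of isolated groups in the block.

Let $Y$ consist of $Y_1$ and the color of the actual filling of each block. Given $Y$, the blocks are independent and uniform on their color classes. Let $\kappa_J$ be the size of the class of block $J$. Revealing a color lowers the entropy by at most the logarithm of the number of colors, so
$$\mathbb E\log\kappa_J\ge(1-\tfrac\varepsilon8)wB\log p-w\log2-NB\log(2p)\ge wB\big[(1-\tfrac\varepsilon4)\log p-2\log2\big].$$
Put $y=\log(n/B)$. We have $\log p\ge y-3\log q-\log2$ and $\log\binom nB\le B(y+1)$. Since $q\ge8$,
$$\tfrac34\varepsilon y\ge\tfrac92\log q>3\log q+3\log2+1 .$$
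Together, these give $\mathbb E\log\kappa_J>(1-\varepsilon)w\log\binom nB$.

The sequence $(\kappa_J)$ is stationary, bounded and finitely dependent, and $\mathbb P(T\ge Jw\mid Y)=\prod_{0\le l<J}\kappa_l^{-1}$. The strong law of large numbers gives (i).

On the block $[T,T+w)$, the two fillings are distinct and have the same color. They thus differ at $N$ times or more. At each of $N$ such times, choose an isolated draw on which they differ, and let $i_j$ be its value in $\omega$. Both sequences have the same groups, so isolation gives (ii). ∎

We apply this lemma to each client independently, and now write $Y$ for all the revealed variables. This gives conditionally independent times $T_1,\dots,T_m$, and trajectories $X,X'$ driven by $\omega,\omega'$.

**Lemma B.2.** *Let $0<x\le sd$ and $0\le c_k<(1-\varepsilon)h_k$. Suppose that, almost surely and for all $r>0$,*
$$\mathrm{Leb}\{b\in\mathcal B_\zeta:\|\Pi_S(X_0-X_0')\|\le r\}\le Cr^x\exp\Big(\sum_kc_kT_k\Big),\tag{3}$$
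*with $C$ deterministic. Then $\underline{\dim}\,\pi_S\ge x$ for almost every $b\in\mathcal B_\zeta$. If $x=sd$, then $\pi_S$ has a density for almost every such $b$.*

*Proof.* Let $\pi_{b,Y}$ be the law of $\Pi_SX_0$ given $Y$. Taking conditional expectations in (3) and using Lemma B.1(i), we obtain
$$\int_{\mathcal B_\zeta}\pi_{b,Y}^{\otimes2}\{\|z-z'\|\le r\}\,db\le C'(Y)\,r^x,\qquad C'(Y)<\infty .$$
For each $x'<x$, the energy $\iint\|z-z'\|^{-x'}d\pi_{b,Y}^{\otimes2}$ is then finite for almost every $(b,Y)$. Such a measure gives no mass to sets of dimension less than $x'$ (Mattila, 1995, Chapter 8).

If $x=sd$, Fatou's lemma shows that, for almost every $(b,Y)$,
$$\liminf_{r\to0}r^{-sd}\,\pi_{b,Y}\{z':\|z-z'\|\le r\}<\infty\quad\text{for }\pi_{b,Y}\text{-almost every }z .$$
This implies that $\pi_{b,Y}$ is absolutely continuous (Mattila, 1995, Theorem 2.12). By Fubini's theorem, both conclusions pass to the mixture $\pi_S=\mathbb E\,\pi_{b,Y}$ for almost every $b$. ∎

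## C QUADRATIC FUNCTIONS

Under A3, we have
$$X_0=\gamma\sum_{t\ge0}M^t\mathbf W\bar b_{\omega_t},\qquad M^t=\sum_\nu\nu^tP_\nu.\tag{4}$$
In this appendix, $C$ may depend on the instance, but not on $r$ or the minibatches.

*Proof of Theorem 4.1(a).* By linear programming duality, there is $\tau\in\mathbb R_+^m$ such that
$$\mathcal D_S(h)=\langle\tau,h\rangle+\max_{\mathcal I}\big(|\mathcal I|-\langle\tau,c(\mathcal I)\rangle\big).$$
For $r<1$, put $u_k=\lceil\tau_k\log(1/r)\rceil$, and fix the last $u_k$ minibatches of each client $k$. There are at most $Cr^{-\langle\tau,h\rangle}$ choices. By (4), each choice confines $\Pi_SX_0$ to a translate of the zonotope
$$Z=\sum_{k,\nu}\sum_a[-C,C]\,\nu^{u_k}a ,$$
where $a$ runs over a fixed basis of $E_{k,\nu}$.

The volume of the zonotope $Z+[-r,r]^{sd}$ is a constant times the sum of the absolute determinants of all $sd$-tuples of its generators. In a nonzero determinant, the vectors $a$ that appear form an allocation. Hence the number of grid cells of side $r$ that meet a translate of $Z$ is at most
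$$r^{-sd}\,\mathrm{Leb}(Z+[-r,r]^{sd})\le C\max_{\mathcal I}r^{-|\mathcal I|+\langle\tau,c(\mathcal I)\rangle}.$$
The support of $\pi_S$ thus meets at most $Cr^{-\mathcal D_S(h)}$ cells. ∎

*Proof of Theorem 4.1(b).*

**Choice of the Window.** Let $N\le md$ be the number of distinct eigenvalues of $M$. Set $w=\lceil8N/\varepsilon\rceil$, $\alpha=\lambda_m/2$ and $g=\gamma\mu$. We choose $q\ge w$ such that
$$N\alpha^{-2Nw}\sum_{t>q}t^{N^2}e^{-gt}\le\tfrac12.\tag{5}$$
Since $t^{N^2}e^{-gt/2}\le(2N^2/g)^{N^2}$ and $\sum_{t>q}e^{-gt/2}\le\frac2ge^{-gq/2}$, we can take $q=\lceil C_0(d/g)^3\rceil$ with $C_0=C_0(W,\varepsilon)$. As $d/g\ge2$, the hypothesis on $n_k/B_k$, with a suitable exponent, allows us to apply Lemma B.1.

**Moving One Mode at a Time.** By (4), the difference $\Lambda b:=\Pi_S(X_0-X_0')$ is linear in $b$:
$$\Lambda b=\sum_{k,i}\frac\gamma{B_k}\Pi_S\,p_{k,i}(M)\,\mathbf W(e_k\otimes b_{k,i}),\qquad p_{k,i}(z)=\sum_{t\ge0}\big(\mathbf 1_{i\in\omega_t^k}-\mathbf 1_{i\in\omega_t'^k}\big)z^t .$$
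Fix $k$, take the samples $i_j$ and times $t_j$ of Lemma B.1(ii), and set $\sigma_j=t_j-T_k$. The two sequences of client $k$ agree before $T_k$, so
$$z^{-T_k}p_{k,i_j}(z)=z^{\sigma_j}+\sum_{t>q}\xi_{j,t}z^t,\qquad|\xi_{j,t}|\le1 .$$
Evaluate these $N$ functions at the $N$ eigenvalues. By Lemma E.1 and (5), the resulting matrix is $(\mathrm{Id}+G)V$, where $V=(\nu^{\sigma_j})_{j,\nu}$ is invertible and the rows of $G$ have $\ell_1$-norm at most $\frac12$. There are finitely many possible matrices $V$, so the inverse of $(\mathrm{Id}+G)V$ is bounded by $C$.

For each $\nu$, a combination of the $p_{k,i_j}(M)$ with bounded coefficients therefore equals $\nu^{T_k}P_\nu$. Consequently, for each fixed $a\in E_{k,\nu}$, there is a direction $\beta_a$ in the space of datasets with
$$\|\beta_a\|\le C,\qquad\Lambda\beta_a=\nu^{T_k}a .$$

**Volume Estimate.** Fix an allocation $\mathcal I$, and let $\mathcal B'$ be the $C|\mathcal I|$-neighborhood of $\mathcal B_\zeta$. For every $y\in[0,1]^{\mathcal I}$, translation invariance gives
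$$\mathrm{Leb}\{b\in\mathcal B_\zeta:\|\Lambda b\|\le r\}\le\mathrm{Leb}\Big\{b\in\mathcal B':\Big\|\Lambda b+\sum_{a\in\mathcal I}y_a\Lambda\beta_a\Big\|\le r\Big\}.$$
The vectors of $\mathcal I$ are fixed and linearly independent. For fixed $b$, the constraint on the right thus confines each $y_a$ with label $(k,\nu)$ to an interval of length $Cr\nu^{-T_k}$. Integrating over $y$ yields
$$\mathrm{Leb}\{b\in\mathcal B_\zeta:\|\Lambda b\|\le r\}\le Cr^{|\mathcal I|}\exp\Big(\sum_kc_k(\mathcal I)T_k\Big).$$

Now take a random allocation, which we may assume finitely supported. The weighted geometric mean of these bounds is (3), with $x=\mathbb E|\mathcal I|$ and $c_k=\mathbb E\,c_k(\mathcal I)$. Lemma B.2 applies whenever $c_k<(1-\varepsilon)h_k$ for all $k$, which proves the density statement. For the dimension, mix an optimal solution for the budget $(1-\varepsilon)h$ with the empty allocation, and let the weight of the latter tend to zero. Finally, let $\zeta\to\infty$ along the integers. ∎

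## D GENERAL FUNCTIONS

*Proof of Theorem 5.2.* Here $c$, $C$ and $\mathcal O(\cdot)$ depend only on $(W,\mu,L,K_3,\zeta,\varepsilon)$. Constants $C_*$ may also depend on $\gamma,d,n_k,B_k$. None depends on $r$ or the minibatches. We write $P_{>j}$ for the orthogonal projector onto $\mathrm{Span}(\varphi_{j+1},\dots,\varphi_m)\otimes\mathbb R^d$, and $P_{\le j}=\mathrm{Id}-P_{>j}$.

Apply Lemma B.1 with $N=m$ and $q=\lfloor(\gamma\mu)^{-2}\rfloor$, which exceeds $w$ for small $\gamma$. Let $T=\min_lT_l$ be attained at client $k$, and let $i_j,t_j$ be the samples and times of this client. Freeze all of $b$ except
$$u=(b_{k,i_j}/B_k)_{j\le m}\in\mathbb R^{md}.$$
We compare two values $u,\hat u$ allowed by $\mathcal B_\zeta$, and put $v=u-\hat u$. A hat denotes a quantity evaluated at $\hat u$.

**Step 1: The Data Move the Difference in Every Direction.** Let $\Delta_t=X_t-\hat X_t$ and $\Delta_t'=X'_t-\hat X'_t$. With $\mathbf A_t$ an averaged Hessian,
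$$\Delta_t=\mathbf W(\mathrm{Id}-\gamma\mathbf A_t)\Delta_{t+1}+\gamma\mathbf W\Big(e_k\otimes\sum_j\mathbf 1_{i_j\in\omega_t^k}\,v_j\Big),$$
and similarly for $\Delta'$. Summing a geometric series gives
$$\max(\|\Delta_t\|,\|\Delta'_t\|)\le\sqrt m\,\|v\|/\mu\qquad\text{for all }t.\tag{6}$$

Unroll both recursions from $T$ to $T+q$. By Lemma B.1(ii), the first is forced only at the times $t_j<T+w$, and the second is not forced at all. By (6), the terminal terms are $\mathcal O((1-\gamma\mu)^q)\|v\|=\mathcal O(\gamma^2)\|v\|$. Replacing the fewer than $w$ factors $\mathbf W(\mathrm{Id}-\gamma\mathbf A_t)$ in each forcing term by $\mathbf W$, we get
$$\Delta_T-\Delta'_T=\gamma\sum_{j=1}^m(W^{t_j-T+1}e_k)\otimes v_j+\mathcal O(\gamma^2)\|v\| .$$
In an orthonormal eigenbasis, the vectors $W^{t_j-T+1}e_k$ have coordinates $\lambda_l^{t_j-T+1}\varphi_l(k)$. By A4 and Lemma E.1, they form a basis of $\mathbb R^m$. Only finitely many such bases can occur. For small $\gamma$, we conclude that
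$$\|\Delta_T-\Delta'_T\|\ge c\gamma\|v\|.\tag{7}$$

**Step 2: The Last $T$ Rounds.** Put $z_t=X_{T-t}-X'_{T-t}$ for $0\le t\le T$. All clients have the same minibatches in both sequences during these rounds, so
$$z_{t+1}=\mathbf W(\mathrm{Id}-\gamma\mathbf B_t)z_t,$$
where $\mathbf B_t$ is the average of $\nabla^2F_{\omega_{T-t-1}}$ over the segment $[X'_{T-t},X_{T-t}]$.

Let $y_t=z_t-\hat z_t$, so that $y_0=\Delta_T-\Delta'_T$. By A1, (6) and (7), we have $\gamma\|\mathbf B_t-\hat{\mathbf B}_t\|\le C\gamma\|v\|\le C\|y_0\|$. Therefore
$$y_{t+1}=\mathbf W(\mathrm{Id}-\gamma\mathbf B_t)y_t+f_t,\qquad\|f_t\|\le C\|y_0\|\,\|\hat z_t\|.\tag{8}$$
On $\mathcal K$, the stochastic gradients have norm at most $2LR$. If $m\ge2$, this gives $\|P_{>1}X_t\|\le\lambda_2(\|P_{>1}X_{t+1}\|+2\gamma LR)$ along every trajectory. If $m=1$, then $P_{>1}=0$. In both cases,
$$\|P_{>1}\hat z_0\|\le C\gamma.\tag{9}$$

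**Step 3: Near-Collisions Form a Thin Set.** Let $\mathcal U$ be the set of allowed $u$ with $\|\Pi_Sz_T\|\le r$. Set $\eta=C_2\gamma$, with $C_2$ chosen below, and $a_j=\lambda_j-\eta$. We claim that for $1\le j\le s$ and $u,\hat u\in\mathcal U$,
$$P_{>j}y_0=0\quad\Longrightarrow\quad\|y_0\|\le C_*\,r\,a_j^{-T}.\tag{10}$$
If $r>\gamma a_j^T$, this follows from $\|y_0\|\le4R$.

Otherwise, apply Lemma E.2 to $\hat z$, with no forcing. By (9), we obtain $\max_ta_j^{-t}\|\hat z_t\|\le C\gamma$, with $C$ independent of $C_2$. Applying Lemma E.2 to (8) then gives
$$\|y_0\|\le C_1\Big(2ra_j^{-T}+\frac{C\gamma}{\eta}\|y_0\|\Big).$$
Choose $C_2\ge C_1\max(L,2C)$, and then $\gamma_0$ so small that $\eta$ is admissible in Lemma E.2. The last term is absorbed by the left-hand side, which proves (10).

**Step 4: Volume Estimate.** Let $\mathcal E_j=P_{>j}\,z_0(\mathcal U)$, a compact subset of a space of dimension $(m-j)d$. By (10), for $1\le j\le s$, the fibers of the projection $\mathcal E_{j-1}\to\mathcal E_j$ have diameter at most $C_*ra_j^{-T}$. All these sets lie in the ball of radius $2R$. By (7), the map $u\mapsto z_0$ has a Lipschitz inverse. Fubini's theorem thus gives, for every $0\le J\le s$,
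$$\mathrm{Leb}(\mathcal U)\le C_*\,\mathrm{Leb}(\mathcal E_0)\le C_*\prod_{j\le J}\big(ra_j^{-T}\big)^d .$$
We have $\log(1/a_j)\le\chi_j+C\gamma$. Take geometric means of consecutive bounds, and integrate over the frozen coordinates of $b$. For every $x\in(0,sd]$, we obtain
$$\mathrm{Leb}\{b\in\mathcal B_\zeta:\|\Pi_S(X_0-X'_0)\|\le r\}\le C_*\,r^xe^{T(\Psi(x)+C\gamma x)} .$$
Since $T\le\sum_l(h_l/H)T_l$, this implies (3) with $c_l=(\Psi(x)+C\gamma x)h_l/H$. We conclude by applying Lemma B.2 to every $S$ and every rational $x$ satisfying the hypothesis. ∎

## E USEFUL RESULTS ON MATRICES

**Lemma E.1.** *Let $\nu_1,\dots,\nu_N>0$ be distinct, and let $\sigma_1,\dots,\sigma_N\in[0,w)$ be distinct integers. Then $(\nu_l^{\sigma_j})_{j,l}$ is invertible. If all $\nu_l$ lie in $[\alpha,1-g]$ with $\alpha,g\in(0,\frac12]$, then for each integer $t\ge w$ there are coefficients $\rho_j(t)$ such that*
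$$\nu_l^t=\sum_j\rho_j(t)\,\nu_l^{\sigma_j}\ \text{ for all }l,\qquad|\rho_j(t)|\le\alpha^{-2Nw}\,t^{N^2}e^{-gt}.$$

*Proof.* For integers $0\le k_1<\dots<k_N$, the determinant $\det(\nu_l^{k_j})$ is the Vandermonde determinant times a Schur polynomial. This polynomial is homogeneous of degree $\sum_jk_j-\binom N2$. Its coefficients are nonnegative integers with sum $\prod_{i<j}\frac{k_j-k_i}{j-i}\ge1$. This proves invertibility.

By Cramer's rule, $|\rho_j(t)|$ is a ratio of two Schur polynomials. The denominator is at least $\alpha^{Nw}$. The numerator has degree at least $t-N+1$, so it is at most $t^{N^2}(1-g)^{t-N}$. Finally, $(1-g)^{-N}\le2^N\le\alpha^{-Nw}$. ∎

**Lemma E.2.** *Assume A2 and A4, and set $\lambda_{m+1}=0$. There is $C_1=C_1(W)$ with the following property. Let $1\le j\le s$, let*
$$C_1\gamma L\le\eta\le\tfrac12\min_{l\le m}(\lambda_l-\lambda_{l+1}),$$
*and put $a=\lambda_j-\eta$ and $\|y\|_a=\max_ta^{-t}\|y_t\|$. If $y_{t+1}=\mathbf W(\mathrm{Id}-\gamma\mathbf B_t)y_t+f_t$ for $0\le t<T$, with $\|\mathbf B_t\|\le L$, then*
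$$\|y\|_a\le C_1\big(\|P_{>j}y_0\|+a^{-T}\|\Pi_Sy_T\|+\|f\|_a/\eta\big).$$

*Proof.* Write $y_{t+1}=\mathbf Wy_t+\tilde f_t$, with $\|\tilde f\|_a\le\gamma L\|y\|_a+\|f\|_a$. Solve forwards from time $0$ on the range of $P_{>j}$, and backwards from time $T$ on the range of $P_{\le j}$. Since $\lambda_{j+1}+\eta\le a=\lambda_j-\eta$, summing geometric series gives
$$\|P_{>j}y\|_a\le\|P_{>j}y_0\|+\|\tilde f\|_a/\eta,\qquad\|P_{\le j}y\|_a\le a^{-T}\|P_{\le j}y_T\|+\|\tilde f\|_a/\eta .$$
By A4, $\Pi_S$ is injective on the range of $P_{\le j}$. Hence $\|P_{\le j}y_T\|\le C_W(\|\Pi_Sy_T\|+\|P_{>j}y_T\|)$. Combining these three bounds gives, for a suitable $C_1$,
$$\|y\|_a\le\tfrac12C_1\big(\|P_{>j}y_0\|+a^{-T}\|\Pi_Sy_T\|+\|\tilde f\|_a/\eta\big).$$
The contribution of $\gamma L\|y\|_a$ to the right-hand side is at most $\frac12\|y\|_a$, and the result follows. ∎

*Proof of Proposition 5.1.* The case $m=1$ is trivial. Treat the edge weights $x=(x_e)$ as indeterminates, and let $p(z)=\det(z\,\mathrm{Id}-\mathcal L)/z$. This polynomial is monic of degree $m-1$ in $z$, homogeneous in $(z,x)$, and of degree one in each $x_e$. By connectivity, $p(0)\ne0$.

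**The Galois Group.** We show that $p$ is separable, with the full symmetric group as its Galois group over $\mathbb Q(x)$. We use the standard fact that the Galois group of a separable specialization of a monic polynomial embeds, as a permutation group, in the original group. Setting weights to zero, it suffices to treat trees. We argue by induction, the case $m=2$ being clear.

Let $m\ge3$. Suppose that $p$ is a product of two monic factors of positive degree. By Gauss's lemma, they lie in $\mathbb Q[x,z]$, and they are homogeneous. Each weight occurs in exactly one factor. Each factor contains some weight, since $p(0)\ne0$. Two adjacent edges $e,f$ thus occur in different factors. Setting the other weights to zero and cancelling $z^{m-3}$ gives
$$z^2-2(x_e+x_f)z+3x_ex_f=(z-\alpha x_e)(z-\beta x_f).$$
This forces $\alpha=\beta=2$ and $\alpha\beta=3$, a contradiction. So $p$ is irreducible, hence separable, and its group is transitive.

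Setting the weight of a leaf edge to zero turns $p$ into $z$ times the polynomial of a smaller tree. By induction, the stabilizer of one root has order at least $(m-2)!$. The group therefore has order $(m-1)!$.

**Nonvanishing of the Minors.** Let $z_2,\dots,z_m$ be the roots of $p$. Choose an eigenvector $\varphi(z_2)$ of $\mathcal L$ with entries in $\mathbb Q[x,z_2]$. Its conjugates $\varphi(z_2),\dots,\varphi(z_m)$ form a basis of $\mathbf 1^\perp$. For each $k$, one of them has a nonzero $k$-th entry, so by conjugation all of them do.

For each $S$, the restriction of $\mathbf 1$ to $S$ extends to a basis using the restrictions of some $s-1$ of the vectors $\varphi(z_j)$. The Galois group is the full symmetric group, so every choice of $s-1$ roots gives a nonzero minor.

The product of the discriminant and of the squares of all these entries and minors is nonzero and symmetric in the roots. It is thus a nonzero polynomial in $x$. A4 holds for all positive weights outside its zero set, which has measure zero. ∎
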